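\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,url}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\lfp}{\mathbf{lfp}}
\newcommand{\adjust}{\mathbf{adjust}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\dbot}{\bot_{\Delta}}
\newcommand{\PX}{\mathcal{P}(X)}
\newcommand{\I}{\mathcal{I}}

\title{Restarting incremental computation\\[4pt]
\large A short proof of the derivative formula for least fixpoints\\
over continuous change actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alvarez-Picallo, Eyers-Taylor, Peyton Jones and Ong showed that when a
continuous function changes, its least fixpoint can be updated by taking the
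least fixpoint of a derivative. Their theorem holds for continuous change
actions on dcpos with least elements, provided that the derivative of the
evaluation map is continuous in both the value and the change.

We give a short proof from the definitions. Applying the \emph{least change} to
the old fixpoint gives a point below the new one, and iterating the derivative
restarts Kleene iteration from that point. The proof needs no derivatives of
iterates, no limits of derivatives, and no form of Beki\'c's theorem.

It also shows that one hypothesis is unnecessary: the derivative need only be
continuous in the change. This admits natural derivatives of Datalog programs
that are not even monotone in the value.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Here is a Datalog program that finds the nodes of a graph that are reachable
from a starting set:
\[
  \mathit{reach}(v) \leftarrow \mathit{start}(v) \vee
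  \exists u.\,(\mathit{reach}(u) \wedge \mathit{edge}(u,v))
\]
Take $\mathit{start}=\{1\}$ and $\mathit{edge}=\{(1,2),(2,3),(3,2)\}$, on the
nodes $1,\dots,4$. The rule defines a monotone function $f$ on sets of nodes,
whose least fixpoint is $a=\{1,2,3\}$. Now replace the edge $(1,2)$ by $(1,4)$.
The rule defines a new function $g$, and we want the \emph{change} that takes
$a$ to the least fixpoint of $g$.

Write a change as a pair (insertions, deletions), and write $a\oplus d$ for the
result of applying the change $d$ to $a$. Given a guess $d$, we can run the new
rule once on $a\oplus d$ and let $h(d)$ record how the result differs from $a$.
Iterating $h$ from two different initial guesses gives:

\begin{center}
\begin{tabular}{lllll}
& \multicolumn{2}{l}{From ``change nothing''}
& \multicolumn{2}{l}{From ``delete everything''}\\
Iteration & $d$ & $a\oplus d$ & $d$ & $a\oplus d$\\
\toprule
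0 & $(\emptyset,\emptyset)$ & $\{1,2,3\}$
  & $(\emptyset,\{1,2,3,4\})$ & $\emptyset$\\
1 & $(\{4\},\emptyset)$ & $\{1,2,3,4\}$
  & $(\emptyset,\{2,3\})$ & $\{1\}$\\
2 & (stable) & & $(\{4\},\{2,3\})$ & $\{1,4\}$\\
3 & & & (stable) & \\
\bottomrule
\end{tabular}
\end{center}

Both runs reach a fixpoint of $g$, but the first reaches the wrong one: nodes $2$
and $3$ continue to justify each other. The second run starts from the least
change, and it finds the least fixpoint.

The main theorem of Alvarez-Picallo, Eyers-Taylor, Peyton Jones and Ong
\cite[Theorem~43]{fixing} says that, under suitable continuity assumptions, this
is a general phenomenon:
\[
  \lfp(g) = \lfp(f) \oplus \lfp(h).
\]
It is stated for arbitrary continuous \emph{change actions}, in which changes may
move values up, down or sideways, and there need not be a change that deletes
everything. It is easy to see that the right-hand side is a fixpoint of $g$. The
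difficulty is to see that it is the least.

Their proof follows the iterations of $f$ and $g$ side by side. It constructs a
change from $f^n(\bot)$ to $g^n(\bot)$ for every $n$, shows that these changes
form a chain, passes to the limit, and identifies the limit with $\lfp(h)$ by a
form of Beki\'c's theorem.

The table suggests a more direct explanation. In both runs, the column
$a\oplus d$ is just the iteration of $g$. So all that we need to know is that the
run from the least change \emph{starts below} $\lfp(g)$. This is an inequality,
and to prove it we never have to find out what the change from $f^n(\bot)$ to
$g^n(\bot)$ is. Whatever it is, it lies above the least change.

\subsection{Contributions}

After recalling the definitions (Section~\ref{sec:actions}), we turn this
observation into a proof of the full theorem (Section~\ref{sec:fixpoints}). The
setting is unchanged: values and changes form dcpos with least elements, the
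action is continuous, and so are the functions whose fixpoints we take. Of the
derivative we ask only that it be continuous in the change, at the old fixpoint.

We then apply the argument to monotone Datalog programs over a finite set of
facts, and show that the continuity hypothesis we have removed fails for the
example above (Section~\ref{sec:datalog}).

All proofs are in Appendix~\ref{app:proofs}. The proof of the main theorem is
the whole of Appendix~\ref{app:main}, and the only result it takes for granted is
Kleene's fixpoint theorem.

\section{Change actions and derivatives}
\label{sec:actions}

The definitions in this paper are those of \cite{fixing}.

\subsection{Change actions}

\begin{defn}
A \emph{change action} $\hat A=(A,\Delta A,\oplus)$ consists of a set $A$ of
values, a monoid $(\Delta A,\cdot,\zero)$ of changes, and a map
$\oplus:A\times\Delta A\to A$ with $x\oplus\zero=x$ and
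$x\oplus(d\cdot d')=(x\oplus d)\oplus d'$. It is \emph{complete} if for all
$x,y\in A$ there is a change $d$ with $x\oplus d=y$.
\end{defn}

Change actions on $A$ and $B$ give one on $A\times B$, which acts componentwise.

\subsection{Derivatives}

A derivative translates a change of input into a change of output.

\begin{defn}
Given change actions $\hat A$ and $\hat B$, a \emph{derivative} of $f:A\to B$ is
any $f':A\times\Delta A\to\Delta B$ that satisfies
$f(x\oplus d)=f(x)\oplus f'(x,d)$ for all $x$ and $d$.
\end{defn}

\subsection{Changes on functions}

The input of a fixpoint operator is a function, so functions must be able to
change too.

\begin{defn}
\label{def:functional}
Let $\hat A$ be a change action and $U$ a set of functions $A\to A$. A change
action $\hat U$ on $U$ is \emph{functional} if the evaluation map
$\ev:U\times A\to A$ has a derivative $\ev'$, that is, if
\[
  (f\oplus\delta f)(x\oplus d)=f(x)\oplus\ev'((f,x),(\delta f,d))
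\]
for all $f\in U$, $\delta f\in\Delta U$, $x\in A$ and $d\in\Delta A$.
\end{defn}

\section{Directed-complete partial orders and fixpoints}
\label{sec:fixpoints}

\subsection{Dcpos}

A \emph{dcpo} is a poset in which directed sets have suprema. As in
\cite{fixing}, our dcpos have least elements. A function between dcpos is
\emph{continuous} if it is monotone and preserves directed suprema. Kleene's
theorem (see \cite{abramsky}) states that, for a continuous function $k$ from a
dcpo to itself, the iterates $k^n(\bot)$ form a chain whose supremum is the least
fixpoint of $k$:
\[
  \lfp(k)=\bigsqcup_{n\in\mathbb N}k^n(\bot).
\]

\begin{defn}
A change action $\hat A$ is \emph{continuous} if $A$ and $\Delta A$ are dcpos and
the operations $\oplus$ and $\cdot$ are continuous.
\end{defn}

We write $\bot$ for the least value and $\dbot$ for the least change. The least
change is generally not the identity $\zero$. In Section~\ref{sec:intro}, $\zero$
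changes nothing, while $\dbot$ deletes everything.

\subsection{Restarting from the least change}

Suppose that $f$ has changed into $g$, and that we have a function $e$ telling us
how the output changes when the input changes as well. The following proposition
contains all of the work. Note that it assumes nothing about how $e$ interacts
with the order.

\begin{prop}[Restarting]
\label{prop:restart}
Let $\hat A$ be a continuous change action, let $f,g:A\to A$ be continuous, and
let $e:A\times\Delta A\to\Delta A$ be any function such that
\[
  g(x\oplus d)=f(x)\oplus e(x,d)\qquad\text{for all $x$ and $d$.}
\]
Put $a=\lfp(f)$ and $h(d)=e(a,d)$. Then, for every $n\in\mathbb N$,
\[
  g^n(\bot)\;\le\;g^n(a\oplus\dbot)\;=\;a\oplus h^n(\dbot)\;\le\;\lfp(g).
\]
\end{prop}

In words, iterating $h$ from the least change never falls behind recomputation
from scratch, and never overshoots the new fixpoint.

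\subsection{Derivatives of fixpoints}

\begin{defn}
Let $\hat A$ be a continuous change action, let $\hat U$ be a functional change
action on a set $U$ of continuous functions $A\to A$, and fix a derivative $\ev'$
of the evaluation map. Define
\begin{align*}
  \adjust(f,\delta f) &= \lambda d.\ \ev'((f,\lfp(f)),(\delta f,d)),\\
  \lfp'(f,\delta f) &= \lfp(\adjust(f,\delta f)),
\end{align*}
the latter whenever $\adjust(f,\delta f)$ is continuous.
\end{defn}

Taking suprema in Proposition~\ref{prop:restart} gives the main theorem.

\begin{thm}[The derivative of $\lfp$]
\label{thm:main}
Let
\begin{itemize}
  \item $\hat A$ be a continuous change action,
  \item $\hat U$ be a functional change action on a set $U$ of continuous
    functions $A\to A$,
  \item $\ev'$ be a derivative of the evaluation map such that
    $\adjust(f,\delta f)$ is continuous for all $f\in U$ and
    $\delta f\in\Delta U$.
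\end{itemize}
Then $\lfp'$ is a derivative of $\lfp:U\to A$. That is, for all $f$ and
$\delta f$,
\[
  \lfp(f\oplus\delta f)=\lfp(f)\oplus\lfp'(f,\delta f).
\]
\end{thm}

Theorem~43 of \cite{fixing} is the special case in which $U$ contains every
continuous function and $\ev'((f,x),(\delta f,d))$ is continuous in both $x$ and
$d$. Our third hypothesis then follows by setting $x=\lfp(f)$.

The proposition also tells us how much of the old fixpoint is kept, namely
$a\oplus\dbot$. When the change action is complete, nothing is kept.

\begin{corollary}
\label{cor:complete}
In the setting of Proposition~\ref{prop:restart}, if $\hat A$ is complete then
$a\oplus h^n(\dbot)=g^n(\bot)$ for every $n$.
\end{corollary}

In that case the values take exactly as many rounds to reach the new fixpoint as
they would from scratch, and any saving must come from making the rounds cheaper.

\section{Derivatives for recursive Datalog}
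\label{sec:datalog}

\subsection{Maintenance of Datalog programs}

Let $X$ be a finite set of possible facts. A change to a subset of $X$ is a pair
$(p,q)$ of disjoint subsets of $X$. Following \cite{fixing}, we set
\begin{align*}
  x\oplus(p,q) &= (x\cup p)\setminus q,\\
  (p,q)\cdot(r,s) &= ((p\setminus s)\cup r,\ (q\setminus r)\cup s),\\
  (p,q)\le(r,s) &\iff p\subseteq r\text{ and }q\supseteq s.
\end{align*}
This is a complete, continuous change action on $\PX$, with
$\zero=(\emptyset,\emptyset)$ and $\dbot=(\emptyset,X)$
(Appendix~\ref{app:consequences}).

A program with input database $E$ denotes the least fixpoint of its immediate
consequence operator $\I(E,-)$. Since $X$ is finite, we can maintain this
fixpoint with any derivative of $\I$ at all.

\begin{corollary}
\label{cor:datalog}
Let $X$ be finite, let $\hat B$ be a change action, let $\I:B\times\PX\to\PX$ be
monotone in its second argument, and let $\I'$ be any derivative of $\I$. For
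$E\in B$ and $\delta E\in\Delta B$, put $a=\lfp(\I(E,-))$ and
$h(d)=\I'((E,a),(\delta E,d))$. Then
\[
  \lfp(\I(E\oplus\delta E,-))=a\oplus h^n(\dbot)\qquad\text{for all }n\ge|X|.
\]
\end{corollary}

\subsection{Worked example: a derivative that is not monotone}
\label{sec:example}

Let $U$ be the set of monotone functions on $\PX$, and let the functions $U\to U$
act on it by application. Writing $y\ominus x=(y\setminus x,\ x\setminus y)$ for
the exact difference of two sets, we obtain a derivative of evaluation:
\[
  \ev'((f,x),(\delta f,d))=(f\oplus\delta f)(x\oplus d)\ominus f(x).
\]
This is monotone in $d$, and hence continuous in $d$ because $X$ is finite. So
Theorem~\ref{thm:main} applies.

Now take $f$ and $g=f\oplus\delta f$ from Section~\ref{sec:intro}, so that
$\adjust(f,\delta f)$ is the function $h$ that we tabulated there. We have
$f(\emptyset)=g(\emptyset)=\{1\}$ and $f(\{1\})=\{1,2\}$, and therefore
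\[
  \ev'((f,\emptyset),(\delta f,\dbot))=(\emptyset,\emptyset)
  \;>\;(\emptyset,\{2\})=\ev'((f,\{1\}),(\delta f,\dbot)).
\]
Thus $\ev'$ is not monotone in the value, and the hypothesis of
\cite[Theorem~43]{fixing} fails. The reason is a general one: the more facts we
have, the more there are to delete.

The symbolic derivatives of \cite[Figure~2]{fixing} behave in the same way. For
the formula $R_1\wedge R_2$, if we delete everything from $R_1$ and leave $R_2$
alone, they produce the change $(\emptyset,R_2)$, which decreases as $R_2$ grows.
This is no obstacle to Corollary~\ref{cor:datalog}.

\section{Related work}

\subsection{Change actions and derivatives of fixpoints}

\subsubsection{The original proof}

Change actions, the formula for $\lfp'$ and the theorem itself are due to
Alvarez-Picallo et al.\ \cite{fixing}, building on the change structures of Cai
et al.\ \cite{cai}. In the notation of Proposition~\ref{prop:restart}, their proof
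differentiates each map $f\mapsto f^n(\bot)$ (their Proposition~42), shows that a
directed supremum of derivatives is a derivative (Corollary~36), expresses that
supremum through the least fixpoint of the paired map
\[
  (x,d)\mapsto(f(x),e(x,d)),
\]
and splits this fixpoint into its components by a case of Beki\'c's theorem
(Proposition~37). Alvarez-Picallo's thesis \cite[Section~4.5]{thesis} also
proceeds through a limit of derivatives of iterates. We know of no other proof of
the full statement.

The first steps of that argument can be condensed by quoting the fusion rule for
least fixpoints. One is still left with the paired map, with Beki\'c's theorem,
and with the need for $e$ to be monotone in $x$. By Section~\ref{sec:example}, the
paired map need not be monotone under our hypotheses. Our proof replaces all of
this with the single inequality $\lfp(f)\oplus\dbot\le\lfp(g)$, and we regard the
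use of this inequality as our contribution. Its proof is an ordinary fixpoint
induction in the style of Scott (see \cite[Chapter~10]{winskel}).

\subsubsection{Increasing changes}

The closest precursor of our argument is Arntzenius's note \cite{arntzenius},
which obtains a fixpoint formula of the same shape in the framework of Cai et
al., for increasing changes and for iterations that terminate. If every change is
increasing, then $x\oplus\dbot=x$ and $f\le g$, so our inequality reduces to the
monotonicity of $\lfp$. We claim no novelty for the remainder of the proof, which
is all that this case requires. The least change is what allows the same
reasoning to cope with changes that are not increasing.

\subsection{Datalog}

Moving below the new fixpoint and iterating again is the idea behind the
delete-and-rederive algorithm of Gupta, Mumick and Subrahmanian \cite{dred}, and
we have borrowed it from there. In \cite{fixing} this tactic is discussed as a
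domain-specific alternative to derivatives of fixpoints.
Proposition~\ref{prop:restart} shows that the derivative is itself an instance of
the tactic, with $\dbot$ as a generic deletion phase.

DBSP \cite{dbsp} instead maintains the changes to every stage of the iteration,
which is nearer in spirit to the original proof. Yang, Chajed and Reps
\cite{yang} study how to detect convergence in that setting.

\subsection{Coherent differentiation}

Ehrhard and Walch \cite[Theorem~7.26]{ehrhard} express the differential of a
fixpoint as a fixpoint of a differential, for a different notion of derivative.
They too differentiate the finite approximants and conclude by continuity.

\section{Conclusions}

Over a continuous change action, the least change takes the old least fixpoint
below the new one, and iterating the derivative continues Kleene iteration from
there. These two facts prove the derivative formula for least fixpoints of
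continuous functions, for any derivative of evaluation that is continuous in the
change.

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Directed-complete partial orders and fixpoints}
\label{app:main}

\noindent\textbf{Proposition~\ref{prop:restart}} (Restarting)\textbf{.}
\emph{Let $\hat A$ be a continuous change action, let $f,g:A\to A$ be continuous,
and let $e$ be any function such that, for all $x$ and $d$,}
\begin{equation}
  g(x\oplus d)=f(x)\oplus e(x,d). \label{eq:step}
\end{equation}
\emph{Put $a=\lfp(f)$ and $h(d)=e(a,d)$. Then, for every $n$,}
\begin{equation}
  g^n(\bot)\;\le\;g^n(a\oplus\dbot)\;=\;a\oplus h^n(\dbot)\;\le\;\lfp(g).
  \label{eq:squeeze}
\end{equation}

\begin{proof}
Let $b=\lfp(g)$. We have $\bot\oplus\dbot\le\bot\oplus\zero=\bot\le b$, and
whenever $x\oplus\dbot\le b$ we also have
\[
  f(x)\oplus\dbot\;\le\;f(x)\oplus e(x,\dbot)\;=\;g(x\oplus\dbot)
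  \;\le\;g(b)\;=\;b.
\]
By induction $f^n(\bot)\oplus\dbot\le b$ for all $n$, so $a\oplus\dbot\le b$ by
continuity of $\oplus$.

Since $f(a)=a$, equation~\eqref{eq:step} gives $g(a\oplus d)=a\oplus h(d)$ for all
$d$. Applying the monotone function $g$ to $\bot\le a\oplus\dbot\le b$ a total of
$n$ times therefore gives~\eqref{eq:squeeze}.
\end{proof}

\medskip
\noindent\textbf{Theorem~\ref{thm:main}} (The derivative of $\lfp$)\textbf{.}
\emph{Let $\hat A$ be a continuous change action, $\hat U$ a functional change
action on a set of continuous functions $A\to A$, and $\ev'$ a derivative of
evaluation for which every $\adjust(f,\delta f)$ is continuous. Then
$\lfp(f\oplus\delta f)=\lfp(f)\oplus\lfp'(f,\delta f)$.}

\begin{proof}
Take $g=f\oplus\delta f$, which is continuous because it lies in $U$, and take
$e(x,d)=\ev'((f,x),(\delta f,d))$. Then \eqref{eq:step} holds by
Definition~\ref{def:functional}, and $h=\adjust(f,\delta f)$. Since $g$, $h$ and
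$\oplus$ are continuous, taking suprema over $n$ in \eqref{eq:squeeze} gives
\[
  \lfp(g)\;\le\;a\oplus\lfp(h)\;\le\;\lfp(g). \qedhere
\]
\end{proof}

\subsection{Complete change actions and Datalog}
\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
By completeness there is a $d$ with $a\oplus d=\bot$. Then
$a\oplus\dbot\le a\oplus d=\bot$, so $a\oplus\dbot=\bot$. Substitute this into the
equality in~\eqref{eq:squeeze}.
\end{proof}

\begin{proof}[Proof that the change action on $\PX$ is complete and continuous]
A change labels each fact with one of
$\textit{delete}<\textit{keep}<\textit{insert}$, and changes are ordered
pointwise. In $d\cdot d'$, a fact takes its label from $d'$ unless that label is
\textit{keep}, in which case it takes its label from $d$. Likewise, its membership
of $x\oplus d$ is decided by $d$ unless its label is \textit{keep}, in which case
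it is decided by $x$. The monoid and action laws, and the monotonicity of both
operations, follow one fact at a time. Monotone maps between finite posets are
continuous. Finally, $x\oplus(y\setminus x,\ x\setminus y)=y$, which gives
completeness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:datalog}]
Put $f=\I(E,-)$, $g=\I(E\oplus\delta E,-)$ and $e(x,d)=\I'((E,x),(\delta E,d))$.
The functions $f$ and $g$ are monotone on a finite poset, hence continuous, and
\eqref{eq:step} holds because $\I'$ is a derivative of $\I$. By
Corollary~\ref{cor:complete}, $a\oplus h^n(\dbot)=g^n(\emptyset)$. The chain
$g^n(\emptyset)$ gains a fact at every step until it reaches $\lfp(g)$, so it
equals $\lfp(g)$ once $n\ge|X|$.
\end{proof}

\end{document}
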